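# Lower Bounds for FrameNet and Optimal Operator Learning under Function-Valued Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinhardt, Wang and Zech proved that least squares over the FrameNet architecture learns a holomorphic operator $G_0:\mathcal X\to\mathcal Y$ at the same algebraic rate under white noise and under $\mathcal Y$-valued sub-Gaussian noise. We show that the second rate can be improved by a power of the sample size $n$, but not by tuning FrameNet.

In fixed orthonormal bases, let the input coefficients decay like $j^{-r}$, $r>1/2$, and let the outputs have smoothness $t>0$. We construct a discrete design with the following property. For every normalized operator whose output at one specified input is no smoother than $t$, and every nonzero noise law of finite variance, all least squares estimators over all FrameNet architectures have squared error at least $n^{-2t/(2t+1)-o(1)}$, with probability tending to one.

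In contrast, the minimax rate for holomorphic operators under sub-Gaussian noise is $n^{-(2r-1)/(2r)+o(1)}$, whatever the value of $t$. Clipped least squares over networks with an unconstrained output layer attains it for every design. The proof rests on an oracle inequality in which the pseudo-dimension of scalar projections replaces metric entropy. We also determine the minimax exponent for a scale of noise classes joining the two models, and we exhibit the gap for Darcy flow.

## 1 Introduction

Operator learning aims to recover a map $G_0:\mathcal X\to\mathcal Y$ between Hilbert spaces from data
$$y_i=G_0(x_i)+\sigma\varepsilon_i,\qquad x_i\overset{\rm iid}{\sim}\gamma,\qquad i=1,\dots,n.\tag{1.1}$$
Two noise models are treated in [20]. In the first, $\varepsilon_i$ is a white noise process on $\mathcal Y$. In the second, it is a random element of $\mathcal Y$ whose norm has sub-Gaussian tails.

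For holomorphic $G_0$, least squares over sparse ReLU FrameNets has mean squared error $O(n^{-\kappa/(\kappa+1)+\tau})$ in both models, for any $\tau>0$ [20, Theorem 3.15]. Here $\kappa=2\min\{r-\frac12,t\}$ for the uniform design and $\kappa=2\min\{r-1,t\}$ for general designs. The parameter $r>1$ describes the decay of the input coefficients, and $t>0$ the smoothness of the outputs.

The two models are quite different, however. A constant operator is learned at rate $1/n$ by the sample mean when the noise takes values in $\mathcal Y$, while under white noise its smoothness is essential. This raises two questions. How far can the rate be improved in the sub-Gaussian model? Can a better choice of FrameNet achieve the improvement?

### 1.1 Outline and Contributions

We first state the answers for the Darcy problem
$$-\nabla\cdot((1+a)\nabla u)=f\ \text{ on }\mathbb T^d,\qquad \int_{\mathbb T^d}u=0.\tag{1.2}$$
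Let $G_0$ map $a$ to $u\in H^1(\mathbb T^d)$. The function $a$ ranges over a small cube $K\subset H^{r_0}(\mathbb T^d)$, $r_0>d/2$, whose side lengths decay like $j^{-r}$. Details are in Section 4.

**Theorem 1.1 (Informal).** *Let $d\ge2$, $r>\frac12+\frac1d$ and $\tau>0$. There are a source $f\in L^2(\mathbb T^d)$ and a discrete design $\gamma$ on $K$ such that the following holds for every nonzero $H^1$-valued sub-Gaussian noise.*

1. *With probability tending to one, every least squares estimator over every FrameNet class, with weight bound at least $1$ and range bound at least $2$, satisfies*
$$\|\hat G_n-G_0\|_{L^2(\gamma)}^2\ge n^{-\frac{2}{d+2}-\tau}.$$
2. *Clipped least squares over networks with an unconstrained output layer has mean squared error at most $Cn^{-\frac{2r-1}{2r}+\tau}$. This part holds for every design on $K$.*

The first exponent tends to $0$ as $d$ grows, and the second tends to $1$ as $r$ grows. Part 1 holds for all depths, widths and sparsity levels on a single event. It therefore survives any data-driven choice of the architecture, even one made with knowledge of $G_0$.

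Section 2 contains our general upper bound, Theorem 2.2. It controls Hilbert-valued least squares through the pseudo-dimension of the scalar functions $x\mapsto\langle G(x)-G'(x),v\rangle$. The regression class need not be compact or bounded.

Section 3 contains the lower bound for FrameNet, Theorem 3.1, which holds for each individual ground truth of the given output smoothness. Theorems 3.5 and 3.6 then identify the minimax exponent. If the total variance of the first $J$ noise coordinates grows like $J^\alpha$, the rate is $n^{-\kappa_\alpha/(\kappa_\alpha+1)+o(1)}$ with
$$\kappa_\alpha=\min\{2r-1,\ 2t/\alpha\}\quad(\alpha>0),\qquad \kappa_0=2r-1.\tag{1.3}$$
The two models of [20] correspond to $\alpha=1$ and $\alpha=0$. Our upper bound holds for all $r>\frac12$ and all designs on the cube, and has the same exponent for ReLU and RePU activations. Section 4 treats (1.2). Most proofs are in the appendices.

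### 1.2 Existing Results

**Statistical theory for neural operators.** FrameNet was introduced in [11] and analysed statistically in [20]. The survey [5] asks for sharp rates under statistical noise. Hoang, Wang and Zech [12] prove that the uniform-design exponent of [20] is optimal under white noise. Their class is somewhat larger than that of [20], and they leave the original class open [12, Remark 2.3]. The case $\alpha=1$ of (1.3) covers it, but our main concern is $\alpha<1$. For Lipschitz operators, algebraic rates are impossible under both types of noise [1].

**Infinite-dimensional outputs.** Bounds that do not depend on the output dimension are known for kernel methods [6, 16], random features [15] and shallow greedy schemes [3]. Output layers with values in a function space occur in DeepONet [18] and in [9]. Theorem 2.2 gives fast rates of this kind when deep hidden layers are trained as well. Its scalar ingredients are standard [10, Chapter 11], [17]. We transfer them to Hilbert space by Gaussian averaging, a device due to Marcinkiewicz and Zygmund [19].

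**Lower bounds for least squares.** The suboptimality of least squares over large classes goes back to [4]. We use the familiar method of comparing how much noise a class can fit globally and near the truth; see [7, 14] for convex classes. Here the comparison has to hold for a whole family of non-convex classes at once. Our polynomial expansion follows the approach of [8, 22], and the minimax bound uses random multilinear forms in the manner of [13].

### 1.3 Notation

The spaces $\mathcal X$ and $\mathcal Y$ are real and separable, with orthonormal bases $(\psi_j)$ and $(\eta_j)$. We write $P_J$ for the orthogonal projection onto ${\rm span}\{\eta_1,\dots,\eta_J\}$, and $\Pi_B$ for the metric projection onto the ball of radius $B$ in $\mathcal Y$. The norm of $L^2(\gamma;\mathcal Y)$ is $\|\cdot\|_\gamma$. Its empirical version is $\|\cdot\|_n$, with inner product $\langle\cdot,\cdot\rangle_n$. The same symbols are used for scalar functions. Constants $c,C>0$ may change from line to line and never depend on $n$.

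## 2 Regression in Hilbert Spaces

### 2.1 Problem Formulation

In (1.1), $\sigma>0$ is fixed and the $\varepsilon_i$ are i.i.d., centered and independent of the design. As in [20], a centered $\mathcal Y$-valued variable $\varepsilon$ is *sub-Gaussian* if $\mathbb P(\|\varepsilon\|\ge u)\le2e^{-u^2/2}$ for all $u\ge0$.

Let $I_n(G)=\frac1n\sum_i\|y_i-G(x_i)\|^2$. We call $\hat G_n\in\mathbf G$ an *empirical risk minimizer* (ERM) if
$$I_n(\hat G_n)\le\inf_{G\in\mathbf G}I_n(G)+1/n.$$
This includes exact minimizers. In upper bounds we assume that $\mathbf G$ is *pointwise separable*: it has a countable subset such that each member is the pointwise limit of a sequence in that subset. Measurable ERMs then exist, and the suprema in our proofs are measurable.

### 2.2 Main Results

The pseudo-dimension of a class of real functions is the VC dimension of the sets $\{(x,u):f(x)>u\}$.

**Definition 2.1.** The *sliced dimension* ${\rm sdim}(\mathbf G)$ is the pseudo-dimension of
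$$\mathcal F(\mathbf G)=\{x\mapsto\langle G(x)-G'(x),v\rangle:\ G,G'\in\mathbf G,\ v\in\mathcal Y\}.$$

**Theorem 2.2 (Oracle inequality).** *Let the noise be sub-Gaussian, and let $\|G_0\|\le B$ hold $\gamma$-almost everywhere. Let $\mathbf G$ be a pointwise separable class of measurable maps with ${\rm sdim}(\mathbf G)\le D$, where $D\ge1$. For $n\ge2$, every measurable ERM satisfies*
$$\mathbb E\|\Pi_B\hat G_n-G_0\|_\gamma^2\le C\inf_{G\in\mathbf G}\|G-G_0\|_\gamma^2+C(1+\sigma^2+B^2)\frac{D\log^3n}{n},$$
*with a universal constant $C$.*

The proof is in Appendix B. For example, the class of all constant maps has sliced dimension $1$, although its metric entropy is infinite at every scale.

## 3 Learning Holomorphic Operators with Fixed and Free Decoders

### 3.1 Setting

From now on $\mathcal X$ and $\mathcal Y$ are infinite-dimensional. Fix $r>\frac12$ and $R,\rho>0$, and put
$$U=[-1,1]^{\mathbb N},\qquad \iota(z)=R\sum_jj^{-r}z_j\psi_j,\qquad K=\iota(U),\qquad \|y\|_{\mathcal Y^t}^2=\sum_jj^{2t}|\langle y,\eta_j\rangle|^2.$$
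For $x\in K$ we write $z(x)=\iota^{-1}(x)$. All designs are supported in $K$. The *uniform design* is the image under $\iota$ of the uniform product measure on $U$.

For $t\ge0$, let $\mathcal H^{r,t}$ be the set of maps $G:K\to\mathcal Y$ that have a holomorphic extension to
$$O_\rho=\{x\in\mathcal X_{\mathbb C}:{\rm dist}(x,K)<\rho\}$$
with $\|G\|_{\mathcal Y^t}\le1$ there. This is Assumption 2 of [20], normalized, for orthonormal bases and weights $\theta_j=1/j$.

Let $\sigma_q(u)=\max\{0,u\}^q$ with $q\in\mathbb N$. The *FrameNet class* $\mathbf G_{\rm FN}(\sigma_q,L,p,s,M,B)$ consists of the maps
$$G(x)=\sum_jg_j\big(z_1(x),\dots,z_{p_0}(x)\big)\,\eta_j,$$
where $g$ is a feedforward $\sigma_q$-network subject to the following constraints:

- It has between $1$ and $L$ hidden layers.
- Each layer, including input and output, has at most $p$ units.
- At most $s$ weights and biases are nonzero, and all are bounded by $M$ in absolute value.
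- $\|g\|_2\le B$ on $[-1,1]^{p_0}$.

The choice $s=\infty$ gives the fully connected class.

### 3.2 A Lower Bound for FrameNet

Let $x^*=\iota(1,1,\dots)$. Let $e_S(y)$ be the distance from $y\in\mathcal Y$ to the set of vectors with at most $S$ nonzero coefficients.

**Assumption 1.** For some $t>0$ we have $\sup_{x\in K}\|G_0(x)\|_{\mathcal Y^t}\le1$, and $e_S(G_0(x^*))=S^{-t+o(1)}$ as $S\to\infty$.

The first condition implies $e_S\le S^{-t}$. The second therefore says only that one output is no smoother than assumed. It holds if $G_0(x^*)$ is a nonzero multiple of
$$y^*=\sum_j\frac{j^{-t-1/2}}{\log(j+1)}\,\eta_j\in\mathcal Y^t.\tag{3.1}$$

**Theorem 3.1 (Lower bound for all architectures).** *For every $t>0$ there is a discrete probability measure $\gamma_t$ on $K$ with the following property. Let $G_0$ satisfy Assumption 1, let $\gamma=\gamma_t$, and let $0<\mathbb E\|\varepsilon_1\|^2<\infty$. Fix $q\in\mathbb N$ and $\tau>0$. Then there are events, of probability tending to one as $n\to\infty$, on which*
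$$\|\hat G_n-G_0\|_{\gamma}^2\ge n^{-\frac{2t}{2t+1}-\tau}$$
*holds simultaneously for all $L,p\in\mathbb N$, $s\in\mathbb N\cup\{\infty\}$, $M\ge1$, $B\ge2$, and all ERMs $\hat G_n$ over $\mathbf G_{\rm FN}(\sigma_q,L,p,s,M,B)$.*

The proof is in Appendix C.1. To resolve the output to this accuracy, a FrameNet needs about $n^{1/(2t+1)}$ parameters. A class of that size can also fit the noise at about as many inputs, even when the noise is one-dimensional. The design is chosen so that this overfitting must show up in the population norm.

**Remark 3.2.** Suppose also that $G_0\in\mathcal H^{r,t}$ with $t\le r-1$ and that the noise is sub-Gaussian. Then [20, Theorem 3.15] gives the matching upper bound for ReLU, so $2t/(2t+1)$ is the exact exponent of an optimally tuned FrameNet. We do not claim Theorem 3.1 for continuous designs. There, very large classes may fit the noise by spikes of negligible mass, cf. [14].

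### 3.3 Approximation with a Free Decoder

We now stop counting the parameters of the output layer. Let $\mathbf G_{\rm free}(\sigma_q,N)$ consist of the maps
$$G(x)=u_0+\sum_kh_k(z(x))\,u_k,\qquad u_k\in\mathcal Y\text{ arbitrary},$$
where $(h_k)$ is the last hidden layer of a $\sigma_q$-network with

- at most $1+\log^2N$ hidden layers,
- at most $N$ inputs and at most $N$ units per layer,
- at most $N$ nonzero weights and biases in its hidden layers.

For fixed hidden layers, optimal vectors $u_k$ can be found in the span of $y_1,\dots,y_n$. Least squares over this class is thus a finite-dimensional problem.

**Theorem 3.3 (Approximation).** *Let $0<\beta<r-\frac12$ and $q\in\mathbb N$. There is a constant $C$ such that for all $N\in\mathbb N$ and $G_0\in\mathcal H^{r,0}$,*
$$\inf_{G\in\mathbf G_{\rm free}(\sigma_q,N)}\ \sup_{x\in K}\|G(x)-G_0(x)\|\le CN^{-\beta}.$$

**Lemma 3.4 (Sliced dimension).** *The class $\mathbf G_{\rm free}(\sigma_q,N)$ is pointwise separable, and its sliced dimension is at most $C_qN(1+\log N)^5$.*

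The proofs are in Appendices C.2 and C.3.

### 3.4 Statistical Theory

For $\alpha\ge0$, let $\mathfrak N_\alpha$ be the set of laws of centered random coefficient sequences $\varepsilon$ such that $J^{-\alpha/2}P_J\varepsilon$ is sub-Gaussian for every $J$. These classes increase with $\alpha$, and $\mathfrak N_0$ is the sub-Gaussian model.

A centered Gaussian vector $X$ with $\mathbb E\|X\|^2\le\frac34$ satisfies $\mathbb Ee^{\|X\|^2/2}\le2$, so it is sub-Gaussian. For $\alpha>0$, the class $\mathfrak N_\alpha$ therefore contains the law $\nu_\alpha$ with independent coordinates $\mathcal N(0,c_\alpha j^{\alpha-1})$, where $c_\alpha>0$ is small. The law $\nu_1$ is a multiple of white noise. We let $\nu_0$ be the law of $g\eta_1$ with $g\sim\mathcal N(0,1)$.

Set $N=n^{1/(\kappa_\alpha+1)}$, with $\kappa_\alpha$ from (1.3), and define an estimator $\bar G_n$ as follows.

- If $\alpha=0$, let $\bar G_n=\Pi_1\hat G_n$, where $\hat G_n$ is a measurable ERM over $\mathbf G_{\rm free}(\sigma_q,\lceil N\rceil)$.
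- If $\alpha>0$, let $Q_\ell$ project onto ${\rm span}\{\eta_j:2^\ell\le j<2^{\ell+1}\}$. For each $\ell\ge0$ with $2^{\ell\alpha}\le N$, put $N_\ell=\lceil N2^{-\ell\alpha}\rceil$. Let $\hat G_{n,\ell}$ be a measurable ERM over $Q_\ell\mathbf G_{\rm free}(\sigma_q,N_\ell)$ for the data $(x_i,Q_\ell y_i)$. Set $\bar G_n=\sum_\ell\Pi_1\hat G_{n,\ell}$.

**Theorem 3.5 (Upper bound).** *Let $r>\frac12$, $q\in\mathbb N$ and $\alpha,t\ge0$, with $t>0$ if $\alpha>0$. For every $\tau>0$ there is a constant $C$ such that*
$$\mathbb E\|\bar G_n-G_0\|_\gamma^2\le Cn^{-\frac{\kappa_\alpha}{\kappa_\alpha+1}+\tau}$$
*for all $n\ge2$, all $G_0\in\mathcal H^{r,t}$, all designs $\gamma$ on $K$ and all noise laws in $\mathfrak N_\alpha$.*

*Proof.* Fix $0<\beta<\kappa_\alpha/2$. For $\alpha=0$, Theorems 2.2 and 3.3 and Lemma 3.4 bound the risk by $C(N^{-2\beta}+N\log^8n/n)$.

For $\alpha>0$, we have $2^{\ell t}Q_\ell G_0\in\mathcal H^{r,0}$, and $2^{-(\ell+1)\alpha/2}Q_\ell\varepsilon$ is sub-Gaussian. The same three results bound the risk in band $\ell$ by
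$$C\Big(2^{-2\ell t}N_\ell^{-2\beta}+\frac{2^{\ell\alpha}N_\ell\log^8n}{n}\Big)\le C\Big(N^{-2\beta}+\frac{N\log^8n}{n}\Big),$$
where we used $t\ge\alpha\beta$. There are $O(\log n)$ mutually orthogonal bands. The omitted coordinates contribute at most $N^{-2t/\alpha}\le N^{-\kappa_\alpha}$.

In both cases the claim follows by taking $\beta$ close to $\kappa_\alpha/2$. ∎

**Theorem 3.6 (Minimax lower bound).** *Let $r,t,\alpha$ be as in Theorem 3.5, let $\gamma$ be the uniform design, and let the noise have law $\nu_\alpha$. For every $\tau>0$ there is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde G_n}\ \sup_{G_0\in\mathcal H^{r,t}}\mathbb E\|\tilde G_n-G_0\|_\gamma^2\ge cn^{-\frac{\kappa_\alpha}{\kappa_\alpha+1}-\tau},$$
*where the infimum is over all estimators.*

The proof is in Appendix C.4.

**Corollary 3.7.** *Let $0\le\alpha<1$ and $0<t<r-\frac12$. Consider the worst-case risk over $\mathcal H^{r,t}$, all designs on $K$ and all noise laws in $\mathfrak N_\alpha$. Every FrameNet ERM with fixed $q$ and with $M\ge1$, $B\ge2$ exceeds the minimax value of this risk by a positive power of $n$, however its architecture is selected from the data.*

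*Proof.* Apply Theorem 3.1 with noise law $\nu_0\in\mathfrak N_\alpha$ and a constant operator equal to a small multiple of (3.1). Compare with Theorem 3.5, noting that $\kappa_\alpha>2t$. ∎

## 4 Application to Darcy Flow

Let $d\ge2$ and $\mathcal X=H^{r_0}(\mathbb T^d)$ with $r_0>d/2$. Let $\mathcal Y$ be the mean-zero subspace of $H^1(\mathbb T^d)$. In both spaces we use the normalized real trigonometric basis, ordered by frequency. The $j$-th frequency is of order $j^{1/d}$, so $\mathcal Y^{1/d}$ is the mean-zero subspace of $H^2$.

Choose $R$ and $\rho$ so small that $\|a\|_{L^\infty}\le\frac34$ on $O_\rho$. Let $G_0$ be the solution operator of (1.2), for a mean-zero source $f$. The next statement is the precise form of Theorem 1.1.

**Theorem 4.1.** *Let the noise be sub-Gaussian in $\mathcal Y$, and fix $q\in\mathbb N$ and $\tau>0$.*

1. *If $r>\frac12$ and $\|f\|_{H^{-1}}$ is sufficiently small, the estimator of Theorem 3.5 with $\alpha=0$ satisfies $\mathbb E\|\bar G_n-G_0\|_\gamma^2\le Cn^{-\frac{2r-1}{2r}+\tau}$ for every design on $K$.*
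2. *If $r>\frac12+\frac1d$, there is $f\in L^2$, admissible in part 1, for which $G_0$ satisfies Assumption 1 with $t=1/d$. For the design $\gamma_{1/d}$ and any nonzero noise, the conclusion of Theorem 3.1 thus holds with the lower bound $n^{-\frac{2}{d+2}-\tau}$.*

*Proof.* On $O_\rho$ the solution is given by a Neumann series in $a$, which converges uniformly in $H^1$. Hence $G_0$ is holomorphic there and bounded by $C\|f\|_{H^{-1}}$. For small $f$ we get $G_0\in\mathcal H^{r,0}$, and part 1 follows from Theorem 3.5.

If $r>\frac12+\frac1d$, then $K$ is bounded in $H^{r_0+1}\subset W^{1,\infty}$. Elliptic regularity gives $\sup_K\|G_0\|_{H^2}\le C\|f\|_{L^2}$. Take $y^*$ from (3.1) with $t=1/d$, and set $f=-c\,\nabla\cdot((1+x^*)\nabla y^*)\in L^2$. Then $G_0(x^*)=cy^*$, and Assumption 1 holds for small $c>0$. ∎

**Remark 4.2.** Write $\mathfrak s=r_0+rd$, as in [20]. For fixed $\mathfrak s$ and $r_0\downarrow d/2$, the value $\kappa_0=2r-1$ tends to $2(\mathfrak s/d-1)$. This is twice the value of $\kappa$ in [20, Theorem 4.2] for errors in $H^1$ and $\mathfrak s>2d$, and it requires no smoothness of $f$.

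## 5 Conclusions

White noise and function-valued noise lead to different minimax exponents for holomorphic operators whenever $t<r-\frac12$. In this range, and in the worst case over designs, no choice of architecture lets least squares over FrameNet reach the faster one. Leaving the output layer unconstrained does reach it.

We have not optimized logarithmic factors. We also leave open a version of Theorem 3.1 for a fixed noise law of infinite trace, such as $\nu_\alpha$ with $0<\alpha<1$. Corollary 3.7 covers these values of $\alpha$ only in the worst case over $\mathfrak N_\alpha$.

## Appendix A. Auxiliary Probabilistic Lemmas

Throughout this appendix, $n\ge2$ and $\mathcal F$ is a class of real functions with pseudo-dimension at most $D$, where $D\ge1$. We write $T_b$ for clipping to $[-b,b]$, and $\omega_i$ for independent random signs.

**Lemma A.1.** *Given $x_1,\dots,x_n$ and $b>0$, there is $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\le n^{4D}$ such that each $f\in\mathcal F$ has some $f'\in\mathcal F'$ with $\max_i|T_bf(x_i)-T_bf'(x_i)|\le b/n$.*

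*Proof.* Record whether $f(x_i)>kb/n$, for $i\le n$ and integers $|k|\le n$. By Sauer's lemma, at most $(n(2n+1)+1)^D\le n^{4D}$ patterns occur. Keep one function for each pattern. ∎

**Lemma A.2.** *Let $\mathcal F$ be pointwise separable and closed under multiplication by real scalars.*

1. *Fix the design, and put $Z(\xi)=\sup\{\langle\xi,f\rangle_n^2:f\in\mathcal F,\ \|f\|_n\le1\}$. For independent centered real variables $\xi_1,\dots,\xi_n$,*
$$\mathbb EZ(\xi)\le C\frac{D\log n}{n}\,\mathbb E\max_i\xi_i^2.$$
2. *For i.i.d. design, $W_b=\sup_{f\in\mathcal F}\big(\|T_bf\|_\gamma^2-2\|T_bf\|_n^2\big)$ satisfies $\mathbb EW_b\le Cb^2D\log n/n$.*

*Proof.* (1) Since $\sqrt Z$ is a seminorm, symmetrization gives $\mathbb EZ(\xi)\le4\,\mathbb EZ(\omega\xi)$, where $\omega\xi=(\omega_i\xi_i)_i$. Condition on $\xi$ and let $A=\max_i|\xi_i|$.

Functions with $\|f\|_n\le1$ are bounded by $\sqrt n$ on the design. Apply Lemma A.1 to them with $b=\sqrt n$. This gives
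$$\sqrt{Z(\omega\xi)}\le\max_{f'\in\mathcal F'}|\langle\omega\xi,f'\rangle_n|+A/\sqrt n.$$
Each variable in the maximum is sub-Gaussian with variance proxy $A^2/n$. The maximal inequality for at most $n^{4D}$ such variables proves the claim.

(2) Let $h=(T_bf)^2$, and let $(x_i')$ be an independent copy of the design. The quantity inside the supremum is the conditional expectation, given $(x_i)$, of
$$\frac1n\sum_i\Big[\tfrac32\big(h(x_i')-h(x_i)\big)-\tfrac12\big(h(x_i')+h(x_i)\big)\Big].$$
Swapping $x_i$ and $x_i'$ at random yields $\mathbb EW_b\le\mathbb E\sup_h\frac1n\sum_i(3\omega_i-1)h(x_i)$.

Passing to the finite class of Lemma A.1 changes this supremum by at most $8b^2/n$. For $\lambda=2/(9b^2)$ and each fixed $h$,
$$\mathbb E_\omega\exp\Big(\lambda\sum_i(3\omega_i-1)h(x_i)\Big)\le\exp\sum_i\Big(\tfrac92\lambda^2h(x_i)^2-\lambda h(x_i)\Big)\le1.$$
The expected maximum over the finite class is therefore at most $4D\log n/(\lambda n)$. ∎

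## Appendix B. Proof of Theorem 2.2

Fix $G^*\in\mathbf G$ with $\|G^*-G_0\|_\gamma<\infty$, and put $F=\hat G_n-G^*$. The class $\mathcal F(\mathbf G)$ satisfies the hypotheses of Lemma A.2.

Let $v_m=\sum_{j\le m}g_j\eta_j$, with standard normal $g_j$ independent of each other and of the data. Then $f_m=\langle F(\cdot),v_m\rangle$ belongs to $\mathcal F(\mathbf G)$, and
$$\mathbb E_g\langle y,v_m\rangle\langle y',v_m\rangle=\langle P_my,P_my'\rangle\qquad(y,y'\in\mathcal Y).\tag{B.1}$$

**Step 1: the empirical norm.** The ERM property gives
$$\|\hat G_n-G_0\|_n^2\le\|G^*-G_0\|_n^2+2\sigma\langle\varepsilon,F\rangle_n+1/n.$$
Since $\|F\|_n^2\le2\|\hat G_n-G_0\|_n^2+2\|G^*-G_0\|_n^2$, it follows that
$$\|F\|_n^2\le8\|G^*-G_0\|_n^2+4/n+\big(8\sigma\langle\varepsilon,F\rangle_n-\|F\|_n^2\big).\tag{B.2}$$

Put $\xi^m_i=\langle\varepsilon_i,v_m\rangle$. For every value of $v_m$,
$$8\sigma\langle\xi^m,f_m\rangle_n-\|f_m\|_n^2\le8\sigma\sqrt{Z(\xi^m)}\,\|f_m\|_n-\|f_m\|_n^2\le16\sigma^2Z(\xi^m).$$
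Average over $g$, use (B.1) and let $m\to\infty$. The bracket in (B.2) is then at most $16\sigma^2\liminf_m\mathbb E_gZ(\xi^m)$.

Given $g$ and the design, the $\xi_i^m$ are independent and centered, so Lemma A.2(1) applies. Given the noise, they are Gaussian with variances at most $\|\varepsilon_i\|^2$. Hence
$$\mathbb E\max_i(\xi_i^m)^2\le C\log n\ \mathbb E\max_i\|\varepsilon_i\|^2\le C\log^2n.$$
Fatou's lemma now gives
$$\mathbb E\|F\|_n^2\le8\|G^*-G_0\|_\gamma^2+\frac4n+C\sigma^2\frac{D\log^3n}{n}.\tag{B.3}$$

**Step 2: the population norm.** Let $b=2B$. For every value of $v_m$ we have $\|T_bf_m\|_\gamma^2\le2\|f_m\|_n^2+W_b$. For fixed $x$ and fixed data, $f_m(x)$ is normal with variance $\|P_mF(x)\|^2$. Therefore
$$\mathbb E_g(T_bf_m(x))^2\ge c\min\{\|P_mF(x)\|^2,b^2\},\qquad c=\mathbb E\min\{g_1^2,1\}.$$
Averaging over $g$ and letting $m\to\infty$, we obtain
$$c\int\min\{\|F\|^2,4B^2\}\,d\gamma\le2\|F\|_n^2+W_b.\tag{B.4}$$

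**Step 3: conclusion.** The map $\Pi_B$ is $1$-Lipschitz and fixes $G_0(x)$ for almost every $x$. Thus
$$\|\Pi_B\hat G_n(x)-G_0(x)\|\le\min\{\|F(x)\|,2B\}+\|G^*(x)-G_0(x)\|.$$
Combine this with (B.3), (B.4) and Lemma A.2(2), and take the infimum over $G^*$. ∎

## Appendix C. Proofs of Section 3

### C.1 Proof of Theorem 3.1

**Step 1: the design.** For $k\in\mathbb N$, write $\lfloor\log_2k\rfloor$ zeros followed by the binary expansion of $k$. This is the Elias gamma code, in which no word is a prefix of another. Replace each $0$ by $-1$ to obtain a word $w^{(k)}\in\{\pm1\}^{d_k}$ of length $d_k=2\lfloor\log_2k\rfloor+1$.

Let $x^{(k)}=\iota(w^{(k)},1,1,\dots)$, so that $x^{(1)}=x^*$. Let $\gamma=\gamma_t$ give $x^{(k)}$ the mass $\pi_k=\pi_1k^{-(2t+1)}$, where $\pi_1$ is the normalizing constant. Define the neurons
$$h_k(z)=\sigma_q\Big(\frac1{d_k}\Big(\sum_{j\le d_k}w_j^{(k)}z_j-d_k+1\Big)\Big).$$
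Their weights and biases lie in $[-1,1]$.

If $z\in U$ and $h_k(z)>0$, then $z_j$ has the sign of $w_j^{(k)}$ for every $j\le d_k$. By the prefix property, at most one $h_k$ is nonzero at any point of $U$. Moreover, $0\le d_k^qh_k\le1$ on $U$, and $d_k^qh_k(z(x^{(k)}))=1$.

**Step 2: scales.** Fix a small $\delta>0$ and put
$$n_*=n^{1/(2t+1)},\qquad m=\lfloor n_*n^{-\delta}\rfloor,\qquad J=\lceil n_*n^{\delta/t}\rceil.$$
Then $n_*/n=n^{-2t/(2t+1)}$ and $m\to\infty$. We also have
$$nJ^{-2t}\le Cmn^{-\delta},\qquad \min_{k\le m}n\pi_k\to\infty.\tag{C.1}$$

Let $n_k$ be the number of indices $i$ with $x_i=x^{(k)}$, and let $S_k\in\mathcal Y$ be the sum of the corresponding $\varepsilon_i$. For a map $G$ define its gain
$$\Gamma(G)=n\big(I_n(G_0)-I_n(G)\big)=\sum_i\Big(2\sigma\langle\varepsilon_i,(G-G_0)(x_i)\rangle-\|(G-G_0)(x_i)\|^2\Big).$$

**Step 3: a large gain forces a large error.** Let $G$ be any map. In the terms of $\Gamma(G)$ with $x_i=x^{(k)}$, $k\le J$, drop the negative square and apply the Cauchy–Schwarz inequality. Bound each remaining term by $\sigma^2\|\varepsilon_i\|^2$. This gives
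$$\Gamma(G)\le2\sigma A\,\|G-G_0\|_\gamma+V,$$
where
$$A^2=\sum_{k\le J}\frac{\|S_k\|^2}{\pi_k},\qquad V=\sigma^2\sum_{i:\,x_i\notin\{x^{(1)},\dots,x^{(J)}\}}\|\varepsilon_i\|^2.$$
Neither $A$ nor $V$ depends on $G$. We have $\mathbb EA^2=nJ\,\mathbb E\|\varepsilon_1\|^2$, and $\mathbb EV\le CnJ^{-2t}\le Cmn^{-\delta}$ by (C.1). By Markov's inequality, with probability tending to one,
$$\Gamma(G)\le2\sigma\sqrt{nJ\log n}\ \|G-G_0\|_\gamma+mn^{-\delta/2}\qquad\text{for all }G.\tag{C.2}$$

**Step 4: a shallow network with large gain.** Choose $j_0$ such that $\xi=\langle\varepsilon_1,\eta_{j_0}\rangle$ is not almost surely zero. Put $c_0=\mathbb E|\xi|/4$, $c_1=\sigma c_0/2$ and $S_k'=\langle S_k,\eta_{j_0}\rangle$. Let $b_k=c_1(n\pi_k)^{-1/2}$ for $k\le m$, and $b_k=0$ otherwise. For large $n$ we have $j_0\le J$ and $\max_kb_k\le1$.

Define
$$G^\sharp(x)=\sum_{k\le J}d_k^q\,h_k(z(x))\,v_k,\qquad v_k=P_{\lceil J/k\rceil}G_0(x^{(k)})+b_k\,{\rm sign}(S_k')\,\eta_{j_0}.$$
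Each $v_k$ has norm at most $2$ and at most $\lceil J/k\rceil+1$ nonzero coefficients, all among the first $J$. Realize the $k$-th summand by $2d_k^q$ copies of $h_k$, each with output weight vector $v_k/2$.

The resulting network has one hidden layer and parameters bounded by $1$. By Step 1 its range is bounded by $2$. Its size and width are at most
$$\sum_{k\le J}2d_k^q\big(d_k+2+\lceil J/k\rceil\big)\le S_n:=\lceil CJ\log^{q+1}n\rceil.$$
So $G^\sharp$ belongs to every class in the theorem with $\min\{p,s\}\ge S_n$.

On the support of $\gamma$ write $G^\sharp-G_0=E+\Phi$, where $\Phi(x^{(k)})=b_k\,{\rm sign}(S_k')\eta_{j_0}$. The map $E$ is deterministic. Assumption 1 gives
$$\|E\|_\gamma^2\le\sum_{k\le J}\pi_k(J/k)^{-2t}+\sum_{k>J}\pi_k\le CJ^{-2t}\log n,$$
so $n\|E\|_\gamma^2=o(m)$ by (C.1). Using $\|E+\Phi\|^2\le2\|E\|^2+2\|\Phi\|^2$, we get $\Gamma(G^\sharp)\ge X+Y$ with
$$X=\sum_{k\le m}\big(2\sigma b_k|S_k'|-2n_kb_k^2\big),\qquad Y=\sum_i\big(2\sigma\langle\varepsilon_i,E(x_i)\rangle-2\|E(x_i)\|^2\big).$$
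The second term satisfies $\mathbb E|Y|\le C\sqrt n\,\|E\|_\gamma+2n\|E\|_\gamma^2=o(m)$.

For the first term, symmetrization, Jensen's inequality and Khintchine's inequality give
$$\mathbb E\big[|S_k'|\,\big|\,n_k\big]\ge\tfrac12\,\mathbb E|\xi|\,\sqrt{n_k/2}.$$
By (C.1) and Chebyshev's inequality, $\mathbb E\sqrt{n_k}\ge\sqrt{n\pi_k/2}$ for all $k\le m$ once $n$ is large. Hence $\mathbb E|S_k'|\ge c_0\sqrt{n\pi_k}$, and
$$\mathbb EX\ge(2\sigma c_0c_1-2c_1^2)\,m=2c_1^2m.$$

Deleting an observation with $x_i=x^{(k)}$ changes $X$ by at most $b_k(2\sigma|\langle\varepsilon_i,\eta_{j_0}\rangle|+2)$. The Efron–Stein inequality therefore gives ${\rm Var}\,X\le Cn\sum_k\pi_kb_k^2\le Cm$. We conclude that, with probability tending to one,
$$\Gamma(G^\sharp)\ge c_1^2m.\tag{C.3}$$

**Step 5: conclusion.** Work on the event where (C.2) and (C.3) hold. This event does not depend on the architecture.

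Suppose first that $\min\{p,s\}\ge S_n$. Every ERM then has $\Gamma(\hat G_n)\ge\Gamma(G^\sharp)-1\ge c_1^2m-1$. For large $n$, (C.2) yields
$$\|\hat G_n-G_0\|_\gamma^2\ge\frac{c\,m^2}{nJ\log n}\ge\frac{c}{\log n}\,n^{-\frac{2t}{2t+1}-2\delta-\delta/t}.$$

Now suppose that $\min\{p,s\}<S_n$. There are at most $p$ output coordinates, and each nonzero one needs a nonzero parameter in the last layer. Thus $\hat G_n(x^*)$ has fewer than $S_n$ nonzero coefficients. For large $n$, Assumption 1 gives
$$\|\hat G_n-G_0\|_\gamma^2\ge\pi_1\,e_{S_n}(G_0(x^*))^2\ge S_n^{-2t-\delta}\ge n^{-\frac{2t}{2t+1}-C_t\delta},$$
where $C_t$ depends only on $t$. Choosing $\delta$ small in terms of $\tau$ and $t$ completes the proof. ∎

### C.2 Proof of Theorem 3.3

It suffices to consider large $N$, since the zero map has error at most $1$. Fix $\beta'\in(\beta,r-\frac12)$, and choose $\delta>0$ with $(\beta'-\delta)/(1+2\delta)\ge\beta$. Put $W=N^{1/(1+2\delta)}$ and $u=G_0\circ\iota$.

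**Step 1: a domain of holomorphy.** Choose $\ell_0\ge1$ with
$$R^2\sum_{\ell\ge\ell_0}2^{\ell(1-2r+2\beta')}<\rho^2/4.$$
Put $J_0=2^{\ell_0}$ and $B_\ell=\{j:2^\ell<j\le2^{\ell+1}\}$. Choose $\varrho>1$ so that the filled Bernstein ellipse with parameter $\varrho$ lies within distance $\rho/(2R\sqrt{J_0})$ of $[-1,1]$.

Suppose that $z_1,\dots,z_{J_0}$ lie in this ellipse, and that $|z_j|\le2^{\ell\beta'}$ for $j\in B_\ell$, $\ell\ge\ell_0$. Then $\iota(z)\in O_\rho$, so $\|u(z)\|\le1$.

By Cauchy's estimate, $G_0$ is $\rho^{-1}$-Lipschitz on the convex set $K$. Let $W\le2^{\ell_1}<2W$. Setting $z_j=0$ for $j>2^{\ell_1}$ changes $u$ on $U$ by at most $CW^{-(r-1/2)}$. We may therefore work with finitely many variables.

**Step 2: polynomial approximation.** Expand in tensorized Chebyshev polynomials $\mathsf T_k$, $k\in\mathbb N_0^{J_0}$, in the first $J_0$ variables, and in a Taylor series in the others:
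$$u(z)=\sum_{k,\mu}\mathsf T_k(z_1,\dots,z_{J_0})\,p_{k,\mu}\big((z_j)_{j>J_0}\big).$$
Here $p_{k,\mu}$ is a $\mathcal Y$-valued polynomial, homogeneous of degree $\mu_\ell$ in the variables of $B_\ell$.

Let $w_\mu=\prod_\ell2^{\ell\mu_\ell}$. Use the standard bound for Chebyshev coefficients, followed by Cauchy's formula for $(\zeta_\ell z_{B_\ell})_\ell$ on the circles $|\zeta_\ell|=2^{\ell\beta'}$. For complex $z$ with all $|z_j|\le1$ this gives
$$\|p_{k,\mu}(z)\|\le2^{J_0}\varrho^{-|k|}w_\mu^{-\beta'}.\tag{C.4}$$
Since $|B_\ell|=2^\ell$, the polynomial $p_{k,\mu}$ has at most $w_\mu$ monomials. Moreover,
$$\sum_\mu w_\mu^{-\delta}\le\prod_{\ell\ge1}(1-2^{-\ell\delta})^{-1}<\infty.$$

Keep the terms with $w_\mu\le W$ and $\max_jk_j\le C_1\log W$, where $C_1$ is large. By (C.4), the error on $U$ is at most $CW^{-\beta'+\delta}$. The resulting polynomial has degree at most $C\log W$. The number of its monomials is at most
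$$C\log^{J_0}W\sum_{w_\mu\le W}w_\mu\le CW^{1+\delta}\log^{J_0}W.$$
By (C.4) and Cauchy's formula, each coefficient of $p_{k,\mu}$ has norm at most $2^{J_0}$. The coefficients of $\mathsf T_k$ have absolute sum at most $3^{|k|}$. The norms of all monomial coefficients therefore sum to at most $W^{C_2}$, for a constant $C_2$.

**Step 3: emulation.** We use the product networks of [20, Appendix C.2]. For $k\ge2$ and $\epsilon\in(0,\frac12)$, a ReLU network of depth $O(\log k\,\log(k/\epsilon))$, width $O(k)$ and size $O(k\log(k/\epsilon))$ approximates the product of $k$ numbers in $[-1,1]$ to accuracy $\epsilon$. For $q\ge2$, a $\sigma_q$-network within the same bounds computes it exactly.

Pad all monomials with factors $1$ to a common length $k=O(\log W)$, and take $\epsilon=W^{-C_2-\beta'}$. Run one product network per monomial in parallel. Absorb their output layers and the monomial coefficients into the output vectors.

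The network has depth $O(\log W\log\log W)$. Its input dimension, width and hidden size are $O(W^{1+\delta}\log^{J_0+2}W)$. It therefore belongs to $\mathbf G_{\rm free}(\sigma_q,N)$ for large $N$. Its error is at most $CW^{-\beta'+\delta}\le CN^{-\beta}$. ∎

### C.3 Proof of Lemma 3.4

For pointwise separability, use rational hidden parameters and output vectors from a countable dense set, keeping zero parameters equal to zero.

We use the following bound from [2, Theorem 7]. Fix an architecture with $\mathsf W\ge2$ parameters, at most $\mathsf W$ units and $\mathsf L$ layers, with activation $\sigma_q$ and a linear output unit. Connections may skip layers. Then the signs of the computed functions have VC dimension at most $C_q\mathsf W\mathsf L^2\log\mathsf W$.

Let $L=1+\log^2N$, and fix the depths and sparsity patterns of the hidden layers of $G$ and $G'$. Units without a nonzero parameter vanish and can be deleted. The function
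$$(x,u)\mapsto\langle G(x)-G'(x),v\rangle-u$$
is then computed by a fixed architecture with $O(N)$ parameters and at most $L+1$ layers. Indeed, the output vectors enter only through their inner products with $v$. The corresponding subclass of $\mathcal F(\mathbf G_{\rm free})$ thus has pseudo-dimension at most $V=C_qN(1+\log N)^5$.

The number $Q$ of pairs of patterns satisfies $\log Q\le CN(1+\log N)$. If the union of the subclasses shatters $k\ge V$ points, Sauer's lemma gives $2^k\le Q(ek/V)^V$. Hence $k\le C(V+\log Q)$. ∎

### C.4 Proof of Theorem 3.6

We use Fano's method [21, Theorem 2.5]. Suppose that at least $e^{m/10}$ operators, with $m$ large, have pairwise squared distances at least $\Delta$ and pairwise Kullback–Leibler divergences at most $m/200$. Then the minimax risk is at least $c\Delta$.

A Hamming ball of radius $m/4$ occupies at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. Any set containing half of $\{\pm1\}^m$ therefore contains $\frac12e^{m/8}$ points at pairwise Hamming distance at least $m/4$.

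**The input term.** Fix $k\in\mathbb N$ and let $m=I^k$. For $\omega\in\{\pm1\}^m$, consider the $k$-linear form on $\mathbb R^I$ given by
$$A_\omega(v^1,\dots,v^k)=\sum_{i_1,\dots,i_k\le I}\omega_{i_1\dots i_k}\,v^1_{i_1}\cdots v^k_{i_k}.$$
For fixed unit vectors and random $\omega$, this is sub-Gaussian with variance proxy $1$.

The unit sphere has a $1/(2k)$-net with at most $(1+4k)^I$ points. The norm of $A_\omega$ is at most twice its maximum over $k$-tuples of net points. A union bound shows that $\|A_\omega\|\le C_k\sqrt I$ for at least half of all $\omega$. Choose a separated family among these $\omega$, and set
$$G_\omega(x)=c\,I^{-1/2}A_\omega(x^{[1]},\dots,x^{[k]})\,\eta_1,\qquad x^{[l]}=\big(\langle x,\psi_{lI+i}\rangle\big)_{i\le I}.$$
The set $O_\rho$ is bounded, and complexification increases $\|A_\omega\|$ by a factor of at most $2^k$. Hence $G_\omega\in\mathcal H^{r,t}$ for a small $c$ independent of $I$.

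Under the uniform design, the monomials in $A_\omega(x^{[1]},\dots,x^{[k]})$ are orthogonal, with squared norms of order $I^{-2rk}$. The pairwise squared distances are therefore of order $mI^{-1-2rk}$, and the divergences are at most $CnmI^{-1-2rk}$.

Taking $I=\lceil C'n^{1/(2rk+1)}\rceil$ with $C'$ large gives the lower bound $cn^{-1+k/(2rk+1)}$. As $k\to\infty$, the exponent tends to $-(2r-1)/(2r)$. This settles the case $\alpha=0$.

**The output term.** Let $\alpha>0$ and $m=J$. For a separated family of $\omega\in\{\pm1\}^J$, take the constant operators
$$G_\omega\equiv2^{-t}J^{-t-1/2}\sum_{j\le J}\omega_j\,\eta_{J+j}\in\mathcal H^{r,t}.$$
Their pairwise squared distances are of order $J^{-2t}$. The noise variances in these coordinates are of order $J^{\alpha-1}$, so the divergences are at most $CnJ^{1-2t-\alpha}$.

Taking $J=\lceil C'n^{1/(2t+\alpha)}\rceil$ with $C'$ large gives the lower bound $cn^{-2t/(2t+\alpha)}$. The larger of the two lower bounds is the one asserted. ∎
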